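\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\tnu}{\tilde\nu}
\newcommand{\brho}{\bar\rho}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Pure jump L\'evy processes and their jump counts:\\ a criterion for asymptotic equivalence and the exact rate}
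\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two experiments on an unknown L\'evy measure: observing a pure jump L\'evy process continuously up to a fixed time $T$, and counting its jumps in $2m^2$ cells of a grid of mesh $1/m$. \'Etor\'e, Louhichi and Mariucci gave a sufficient condition for the Le Cam distance between them to vanish as $m\to\infty$. We give a necessary and sufficient one. We then find the exact order of the distance for $\beta$-H\"older perturbations of a tempered $\alpha$-stable L\'evy measure, for all $0<\alpha<2$ and $\beta>\alpha/2$. It is $m^{-\min(\beta-\alpha/2,\,2-\alpha)}$, with an extra factor $\sqrt{\ln m}$ when $\beta=2-\alpha/2$. For the tempered stable family the order is $m^{\alpha-2}$, the square of the Hellinger bound.
\end{abstract}

\section{Introduction}

The Le Cam distance between two experiments is the largest change in attainable risk, over decision problems with loss in $[0,1]$, caused by replacing one experiment with the other. When it is small, one may work in whichever model is more convenient. It is therefore useful to know when it tends to zero, and how fast. General references are \cite{LeCam,Torg}; the facts we need are collected in Section \ref{sec:lecam}.

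This paper answers both questions for the pair of experiments introduced by \'Etor\'e, Louhichi and Mariucci \cite{ELM}. In the first, a pure jump L\'evy process is observed on $[0,T]$, with $T$ fixed. Its L\'evy measure $\nu$ has an unknown density $\rho$ with respect to a known L\'evy measure $\tnu$. In the second, one only sees the number of jumps in each of the $2m^2$ cells
\begin{equation}\label{eq:cells}
]-\infty,-m],\qquad \Big]\frac km,\frac{k+1}m\Big]\quad(-m^2\le k<m^2,\ k\neq-1,0),\qquad ]m,\infty[ .
\end{equation}
The jumps in the central interval $]-1/m,1/m]$ are lost. Let $\Delta_m$ be the Le Cam distance between the two experiments. The main theorem of \cite{ELM} says that $\Delta_m\to0$ if the step approximations of $\rho$ converge in $L_1(\tnu)$, uniformly over the parameter space.

Theorem \ref{th:crit} replaces this hypothesis with a necessary and sufficient condition. Theorem \ref{th:rate}, our main result, treats a tempered $\alpha$-stable $\tnu$ and $\beta$-H\"older densities $\rho$ with $\rho(0)=1$. It shows that $\Delta_m$ is bounded above and below by constant multiples of
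\begin{equation}\label{eq:rate}
r_m=\begin{cases}
m^{\alpha/2-\beta}&\text{if }\alpha/2<\beta<2-\alpha/2,\\
m^{\alpha-2}\sqrt{\ln m}&\text{if }\beta=2-\alpha/2,\\
m^{\alpha-2}&\text{if }\beta>2-\alpha/2 .
\end{cases}
\end{equation}

For smooth $\rho$, the bound of \cite{ELM} is of order $m^{\alpha-1}$ if $\alpha<1$ and is infinite if $\alpha\ge1$. The closest later work is by Mariucci \cite{Mar}. She lets $T$ grow, adapts the grid to $\tnu$, and passes through the counts to reach a Gaussian white noise model. Her comparison of the path with the counts uses the Hellinger distance and Carter's interpolation \cite{Carter}. It contains the Hellinger norm of the discarded small jumps, which on the grid \eqref{eq:cells} is of order $m^{\alpha/2-1}$. Both papers give upper bounds only, and \eqref{eq:rate} is of smaller order than either as soon as $\beta>1$. Matching bounds for a nonparametric Le Cam distance were obtained by Ray and Schmidt-Hieber \cite{RSH} in a different problem, the Gaussian approximation of large samples. As they do, we derive lower bounds by comparing Bayes risks.

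The randomizations in \cite{ELM,Mar} fill the central interval with jumps drawn from $\tnu$. For $\beta>1$ no such randomization attains \eqref{eq:rate} (Remark \ref{rem:sat}), so we argue by duality. We study how a Bayes rule reacts when jumps are added to the path, using the Fock space identity of Last and Penrose \cite{LP}. Adding several small jumps has almost the same effect as adding a single jump equal to their sum. Since the path already contains many small jumps, this forces the rule to react in a regular way, and the error of order $m^{\alpha/2-1}$ does not appear in its risk.

Section \ref{sec:main} introduces the setting and states the theorems, and Section \ref{sec:ex} gives examples. The theorems are proved in Section \ref{sec:proofs}. The regularity estimate for Bayes rules and the verification of the examples are in the Appendix.

\section{Statement of the main results}\label{sec:main}

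\subsection{Some properties of the $\Delta$-distance and of Poisson measures}\label{sec:lecam}

Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $\mo_i=(P_{i,\theta})_{\theta\in\Theta}$, $i=1,2$, the deficiency is $\delta(\mo_1,\mo_2)=\inf_K\sup_\theta\|KP_{1,\theta}-P_{2,\theta}\|$, and $\Delta(\mo_1,\mo_2)$ is the larger of the two deficiencies. Our experiments are dominated and have standard Borel sample spaces, so $K$ may be taken to range over Markov kernels. Deficiencies are subadditive under products of experiments.

A \emph{decision problem} consists of a finitely supported prior $\pi$, a finite set of decisions $d$, and a gain $u(\theta,d)\in[0,1]$. Its \emph{value} $V(\mo_i)$ is the largest expected gain attainable in $\mo_i$.

\begin{property}[Le Cam's randomization criterion, see \cite{LeCam,Torg}]\label{pr:lecam}
The deficiency $\delta(\mo_1,\mo_2)$ is the supremum of $V(\mo_2)-V(\mo_1)$ over all decision problems.
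\end{property}

By approximation and rescaling, $V(\mo_2)-V(\mo_1)\le2\sup|u|\;\delta(\mo_1,\mo_2)$ for a compact set of decisions and a real gain $u$ that is continuous in $d$.

Write $\Aff(P,Q)=\int\sqrt{dP\,dQ}$, so that $1-\Aff(P,Q)\le\|P-Q\|\le\sqrt{2(1-\Aff(P,Q))}$. For $\sigma$-finite measures put $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Let $\Pi_\mu$ be the law of a Poisson random measure $N$ with intensity $\mu$, and $\E_\mu$ the corresponding expectation. For $g\in L_2(\mu)$, let $I(g)=\int g\,d(N-\mu)$. Its second moment is $\|g\|_2^2$ and its fourth moment is $3\|g\|_2^4+\int g^4d\mu$.

\begin{property}\label{pr:poisson}\leavevmode
\begin{enumerate}[(a)]
\item \textup{(\cite{Liese})} $\Aff(\Pi_\mu,\Pi_{\mu'})=e^{-H^2(\mu,\mu')/2}$. Hence $\|\Pi_\mu-\Pi_{\mu'}\|\le H(\mu,\mu')$. The usual coupling also gives $\|\Pi_\mu-\Pi_{\mu'}\|\le\int|d\mu-d\mu'|$.
\item \textup{(\cite[Theorem 1.1]{LP})} For $F\in L_2(\Pi_\mu)$ set
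\[
\tau_nF(y_1,\dots,y_n)=\sum_{A\subset\{1,\dots,n\}}(-1)^{n-|A|}\,\E_\mu F\Big(N+\sum_{i\in A}\delta_{y_i}\Big).
\]
Then $\E_\mu[FG]=\sum_{n\ge0}\frac1{n!}\int\tau_nF\,\tau_nG\,d\mu^{\otimes n}$ for all $F,G\in L_2(\Pi_\mu)$.
\item \textup{(See \cite[Proposition 2.1]{Last})} Let $g\ge-1$ be bounded and in $L_2(\mu)$. Then $\Pi_{(1+g)\mu}$ has a density $Z_g$ with respect to $\Pi_\mu$ satisfying $Z_g(N+\delta_y)=(1+g(y))Z_g(N)$. By the exponential formula, $\E_\mu Z_g^2=\exp\int g^2d\mu$ and $\E_\mu Z_g^3=\exp\int(3g^2+g^3)\,d\mu$.
\end{enumerate}
\end{property}

In particular $\tau_nZ_g=g^{\otimes n}$, while the only nonzero kernel of $I(g)$ is $\tau_1I(g)=g$. Thus, if $\|g\|_2\le1$,
\begin{equation}\label{eq:lin}
\E_\mu\big(Z_g-1-I(g)\big)^2=e^{\|g\|_2^2}-1-\|g\|_2^2\le\|g\|_2^4,
\qquad \E_\mu[F\,I(g)]=\int g\,\tau_1F\,d\mu .
\end{equation}

\subsection{The parameter space}

Throughout, $\M$ is a class of L\'evy measures satisfying the first two assumptions of \cite{ELM}:
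\begin{enumerate}
\item[(M1)] every $\nu\in\M$ has a density $\rho$ with respect to a fixed L\'evy measure $\tnu$;
\item[(M2)] $H(\nu,\tnu)<\infty$ for every $\nu\in\M$.
\end{enumerate}
Let $\A^m$ be the set of cells \eqref{eq:cells}. Let $\brho$ equal the $\tnu$-average of $\rho$ on each cell, and $1$ on the central interval. The third assumption of \cite{ELM}, called (M3), is $\sup_{\nu\in\M}\int|\rho-\brho|\,d\tnu\to0$. We do not impose it.

To state the rates we fix $0<\alpha<2$, $\lambda>0$, $c_+>0$, $c_-\ge0$ and take
\begin{equation}\label{eq:stable}
\tnu(dy)=\big(c_-\I_{y<0}+c_+\I_{y>0}\big)\,|y|^{-1-\alpha}e^{-\lambda|y|}\,dy .
\end{equation}
Let $\beta>\alpha/2$ and $L>1$, and let $\ell$ be the largest integer strictly below $\beta$. The class $\M^{\beta,L}$ consists of the measures $\rho\tnu$ such that $\rho\ge0$, $\rho(0)=1$ and, on each of the two closed half-lines separately,
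\[
|\rho^{(k)}|\le L\quad(0\le k\le\ell),\qquad|\rho^{(\ell)}(y)-\rho^{(\ell)}(z)|\le L|y-z|^{\beta-\ell}.
\]
The restriction $\beta>\alpha/2$ is exactly what makes (M2) hold on this class.

\subsection{Definition of the experiments}

Let $\mo$ be the observation on $[0,T]$ of a L\'evy process $\{x_t\}$ with triplet $(\gamma^\nu,0,\nu)$, where $\nu\in\M$ and $\gamma^\nu=\int_{|y|\le1}y\,(\nu-\tnu)(dy)$. The measure $N=\sum_{t\le T,\,\Delta x_t\ne0}\delta_{\Delta x_t}$ has law $P_\nu:=\Pi_{T\nu}$. By the L\'evy--It\^o decomposition \cite[Theorem 19.2]{Sato},
\[
x_t=\lim_{\varepsilon\to0}\Big(\sum_{s\le t}\Delta x_s\I_{|\Delta x_s|>\varepsilon}-t\int_{\varepsilon<|y|\le1}y\,\tnu(dy)\Big).
\]
This formula does not involve $\nu$, and given $N$ the jump times are independent and uniform. So $\mo$ is equivalent to $(P_\nu)_{\nu\in\M}$, and we identify the two. The same holds for the second model of \cite{ELM}, where the path has finite variation and is the sum of its jumps. All our results therefore apply to both models.

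Let $\Qi_m$ be the observation of the independent Poisson variables $(N(J))_{J\in\A^m}$, whose joint law we denote by $Q^m_\nu$. They are a function of $N$, so
\[
\Delta_m:=\Delta(\mo,\Qi_m)=\delta(\Qi_m,\mo).
\]

\subsection{Main results}

Put $H_m^2(\nu,\nu')=\sum_{J\in\A^m}\big(\sqrt{\nu(J)}-\sqrt{\nu'(J)}\big)^2$, which is at most $H^2(\nu,\nu')$. Define
\[
\varepsilon_m=\sup_{\nu,\nu'\in\M}\Big(e^{-TH_m^2(\nu,\nu')/2}-e^{-TH^2(\nu,\nu')/2}\Big),\qquad
e_m(R)=\inf_{\hat\nu}\sup_{\nu\in\M}Q^m_\nu\big(H(\hat\nu,\nu)>R\big),
\]
where $\hat\nu$ ranges over the $\M$-valued functions of the counts. Consider the conditions
\begin{enumerate}
\item[(C1)] $\lim_{m\to\infty}\varepsilon_m=0$;
\item[(C2)] $\lim_{R\to\infty}\limsup_{m\to\infty}e_m(R)=0$.
\end{enumerate}
Condition (C1) involves only pairs of measures, and whether it holds does not depend on $T$. Condition (C2) asks that $\nu$ can be estimated with an error that is bounded in probability. The error need not be small.

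\begin{theorem}\label{th:crit}
Let $\M$ satisfy (M1) and (M2).
\begin{enumerate}[(i)]
\item $\Delta_m\to0$ if and only if (C1) and (C2) hold.
\item If $m_n\to\infty$ and each $m_n$ divides $m_{n+1}$, then $\Delta_{m_n}\to0$ if and only if $\varepsilon_{m_n}\to0$.
\item If $\sup_{\nu\in\M}H(\nu,\tnu)<\infty$, the following are equivalent: $\Delta_m\to0$; (C1) holds; $\M$ is totally bounded for $H$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) are a uniform approximate form of the Halmos--Savage theorem on pairwise sufficiency \cite{HS}. The use of a rough estimator to patch local approximations together is due to Le Cam \cite{LeCam}. Part (iii) is an instance of the classical compactness principle of Le Cam and Lindae (see \cite{LeCam,Torg}). We include it because it is the easiest form to check.
\end{remark}

\begin{theorem}\label{th:rate}
Let $\M=\M^{\beta,L}$ and let $r_m$ be given by \eqref{eq:rate}. There are constants $c,C>0$, depending only on $T,\alpha,\beta,\lambda,c_\pm,L$, such that for all large $m$
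\[
c\,r_m\le\Delta_m\le C\,r_m .
\]
Moreover, $\liminf_m m^{2-\alpha}\Delta_m>0$ for every subclass that contains $\tnu$ and a measure $\rho\tnu$ with $\rho'(0+)\ne0$.
\end{theorem}

\begin{remark}\label{rem:sat}
Let $\beta>1$. Suppose that the jumps which a randomization places in the central interval have a law not depending on $\nu$. Its worst-case error is then at least $\frac12\|\Pi_{T\tnu}-\Pi_{(1+g)T\tnu}\|$, where $g=(\rho-1)\I_{]0,1/m]}$ and $\rho'(0+)\ne0$. The computation in Step 4 of Section \ref{sec:rate} shows that this is at least a constant times $m^{\alpha/2-1}$, which is of larger order than $r_m$. For $\beta>1$ our proof gives the existence of a randomization with error $O(r_m)$, but not a formula for it.
\end{remark}

\section{Examples}\label{sec:ex}

The first example is the tempered stable family of \cite{ELM}, without the restriction $\alpha<1$. The second shows that (M3) is far from necessary. The third shows that (C2) cannot be removed from Theorem \ref{th:crit}(i). The proofs are in Section \ref{app:ex}.

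\begin{ex}\label{ex1}
Let $0<\alpha<2$ and $0<\lambda<\lambda'$. Let $\M$ consist of the measures with Lebesgue density
\[
c_-|y|^{-1-\alpha}e^{-\lambda_1|y|}\I_{y<0}+c_+y^{-1-\alpha}e^{-\lambda_2y}\I_{y>0},\qquad\lambda_1,\lambda_2\in[\lambda,\lambda'].
\]
Then $\Delta_m$ is of exact order $m^{\alpha-2}$.
\end{ex}

\begin{ex}\label{ex2}
If $\min(\beta,1)\le\alpha$, the supremum in (M3) over $\M^{\beta,L}$ is infinite for every $m$. Nevertheless $\Delta_m\to0$.
\end{ex}

\begin{ex}\label{ex3}
For a prime $p\ge3$ and $1\le j\le p$, put $x_{p,j}=1+\frac{j-1}p+\frac1{p(p+1)}$. Let $\M$ consist of the finite measures
\[
\nu_{p,i}=4^p\delta_3+\sqrt{\ln p}\sum_{1\le j\le p,\ j\ne i}\delta_{-2+j/p}+p^4\sum_{j=1}^p\big(i\,\delta_{x_{p,j}}+(p-i)\,\delta_{1+j/p}\big),
\]
for all such $p$ and $1\le i\le p$. Then (C1) holds and (C2) fails. Thus $\Delta_{2^n}\to0$, but $\Delta_m\not\to0$.
\end{ex}

\section{Proofs}\label{sec:proofs}

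\subsection{Proof of Theorem \ref{th:crit}}\label{sec:crit}

\textbf{STEP 1.} \emph{Condition (C1) is necessary.}
Suppose that $\sup_\nu\|KQ^m_\nu-P_\nu\|\le t$. A Markov kernel cannot decrease an affinity. An affinity is a scalar product of root densities, and the root densities of $KQ^m_\nu$ and $P_\nu$ are at $L_2$-distance at most $\sqrt{2t}$. Hence
\[
\Aff(Q^m_\nu,Q^m_{\nu'})\le\Aff(KQ^m_\nu,KQ^m_{\nu'})\le\Aff(P_\nu,P_{\nu'})+2\sqrt{2t}.
\]
By Property \ref{pr:poisson}(a), $\varepsilon_m\le2\sqrt{2\Delta_m}$.

\medskip\noindent
\textbf{STEP 2.} \emph{A net, and the necessity of (C2).}
Assume $\inf_m\varepsilon_m=0$ and fix $\eta\in\,]0,1]$. Let $(\nu_i)$ be a maximal family in $\M$ with mutual $H$-distances greater than $\eta$. Every $\nu\in\M$ is within $\eta$ of some $\nu_i$, and then
\begin{equation}\label{eq:net}
\|Q^m_\nu-Q^m_{\nu_i}\|\le\|P_\nu-P_{\nu_i}\|\le\sqrt T\eta .
\end{equation}
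We abbreviate $P_i=P_{\nu_i}$, $Q_i=Q^m_{\nu_i}$, $H(i,j)=H(\nu_i,\nu_j)$, and so on.

Choose $m_0$ with $\varepsilon_{m_0}\le e^{-T\eta^2/8}-e^{-T\eta^2/2}$. Then $H_{m_0}(i,j)\ge\eta/2$ for $i\ne j$. In other words, the vectors $(\sqrt{\nu_i(J)})_{J\in\A^{m_0}}$ are $\eta/2$-separated in a Euclidean space of finite dimension. So the net is countable, and comparing volumes gives
\[
B:=\sup_i\sum_je^{-TH_{m_0}^2(i,j)/4}<\infty .
\]
Since $H\ge H_{m_0}$, it follows that
\begin{equation}\label{eq:count}
\#\{j:H(i,j)\le2R\}\le Be^{TR^2}\qquad\text{for all $i$ and $R$.}
\end{equation}

Let $m$ be a multiple of $m_0$. Every cell of $\A^{m_0}$ is a union of cells of $\A^m$, so $H_m\ge H_{m_0}$. Writing $x$ for a vector of counts, we get $\sum_x\sum_j\sqrt{Q_i(x)Q_j(x)}\le B$. Hence $j\mapsto Q_j(x)$ attains its maximum, say at $\hat\jmath(x)$. If $H(i,j)>R$, then
\[
Q_i(\hat\jmath=j)\le\Aff(Q_i,Q_j)\le\big(e^{-TR^2/2}+\varepsilon_m\big)^{1/2}e^{-TH^2_{m_0}(i,j)/4}.
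\]
Summing over $j$ and using \eqref{eq:net}, we obtain
\begin{equation}\label{eq:est}
e_m(R+1)\le\sqrt T\eta+B\big(e^{-TR^2/2}+\varepsilon_m\big)^{1/2}\qquad\text{whenever $m_0$ divides $m$.}
\end{equation}

In the setting of (ii), suppose $\varepsilon_{m_n}\to0$ and take $m_0$ among the terms of the sequence. Letting $n\to\infty$, then $R\to\infty$, then $\eta\to0$ in \eqref{eq:est} shows that (C2) holds along $(m_n)$.

Now suppose $\Delta_m\to0$. An estimator in $\Qi_{m'}$ is also an estimator in $\mo$, so $e_m(R)\le e_{m'}(R)+\Delta_m$ for all $m,m'$. Let $m'\to\infty$ along the multiples of $m_0$. By Step 1 and \eqref{eq:est}, $\limsup_me_m(R+1)\le\sqrt T\eta+Be^{-TR^2/4}$. This gives (C2).

\medskip\noindent
\textbf{STEP 3.} \emph{The conditions are sufficient.}
Keep the net of Step 2, and let $m$ be arbitrary. Let $R\ge1$, let $\hat\nu$ be an estimator, and put $\hat e=\sup_\nu Q^m_\nu(H(\hat\nu,\nu)>R)$. The set $S(x)=\{j:H(\nu_j,\hat\nu(x))\le R\}$ is nonempty, and it is finite by \eqref{eq:count}. Let $j(x)$ maximize $Q_j(x)$ over $S(x)$. Let $P^x_j$ be the conditional law of $N$ under $P_j$ given that the counts equal $x$, chosen arbitrarily if $Q_j(x)=0$. Define the kernel $K(x,\cdot)=P^x_{j(x)}$.

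If $i\in S(x)$, then $H(i,j(x))\le2R$ and $Q_i(x)\le Q_{j(x)}(x)$. With $a_{ij}(x)=\Aff(P_i^x,P_j^x)$ we therefore have
\[
\|P_i-KQ_i\|\le\hat e+\sum_{j:H(i,j)\le2R}\ \sum_x\sqrt{Q_i(x)Q_j(x)}\,\sqrt{2(1-a_{ij}(x))}.
\]
Moreover,
\[
\sum_x\sqrt{Q_i(x)Q_j(x)}\,(1-a_{ij}(x))=\Aff(Q_i,Q_j)-\Aff(P_i,P_j)\le\varepsilon_m .
\]
By the Cauchy--Schwarz inequality each inner sum is at most $\sqrt{2\varepsilon_m}$. With \eqref{eq:net} and \eqref{eq:count} this yields
\[
\Delta_m\le2\sqrt T\eta+e_m(R)+Be^{TR^2}\sqrt{2\varepsilon_m}.
\]
Let $m\to\infty$ (along $(m_n)$ for part (ii)), then $R\to\infty$, then $\eta\to0$. This completes the proof of (i) and (ii).

\medskip\noindent
\textbf{STEP 4.} \emph{Bounded classes.}
For a bounded class (C2) is automatic, so $\Delta_m\to0$ is equivalent to (C1). Under (C1) the net is finite for every $\eta$, by \eqref{eq:count}. Hence $\M$ is totally bounded.

For the converse we first check that, for any two measures satisfying (M1) and (M2),
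\begin{equation}\label{eq:point}
H_m(\nu,\nu')\to H(\nu,\nu').
\end{equation}
If $\sqrt\rho-1$ and $\sqrt{\rho'}-1$ are continuous with compact support in $\R\setminus\{0\}$, this follows from the uniform convergence of the cell averages. Such measures are dense for $H$. The $H_m$ are pseudometrics bounded by $H$, hence equicontinuous, so \eqref{eq:point} holds in general. Equicontinuity also makes the convergence uniform on a totally bounded class, which gives (C1). \qed

\subsection{Proof of Theorem \ref{th:rate}}\label{sec:rate}

Steps 1--3 prove the upper bound and Steps 4--6 the lower bounds. Throughout, $m$ is large. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend neither on $m$ nor on the decision problem.

For the upper bound we may assume $\beta\le2$, because $\M^{\beta,L}\subset\M^{2,L}$ when $\beta>2$. Put $b_0=(2L)^{-1/(\beta\wedge1)}$ and $b=\lfloor mb_0\rfloor/m\in[b_0/2,b_0]$. Then $\frac12\le\rho\le\frac32$ on $[-b,b]$. Cutting the line at $-b$, $0$ and $b$ writes both experiments as products of four factors. By subadditivity and symmetry, it is enough to bound the deficiencies on $]b,\infty[$ and on $]0,b]$.

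\medskip\noindent
\textbf{STEP 1.} \emph{The jumps larger than $b$.}
We use the randomization of \cite{Carter}. Let $f$ be the Lebesgue density of $T\nu$. For $y\ge b$, its $\beta$-H\"older norm on $[y,y+1]$ is at most $Ce^{-\lambda y}$. Replace each jump counted in a bounded cell by an independent point drawn from the triangular density of half-width $1/m$ centred at the midpoint of the cell. Reflect this point at $b$ if necessary, and ignore the unbounded cell.

The result is a Poisson measure. Its intensity $\hat f$ interpolates linearly the cell averages of $f$ placed at the midpoints, and is constant on the first half-cell. Between the first and last midpoints, Taylor's formula gives $|\hat f-f|\le Cm^{-\beta}e^{-\lambda y}$. The first half-cell contributes $O(m^{-1-\beta\wedge1})$ to $\int|\hat f-f|$, and the region beyond the last midpoint contributes $O(e^{-\lambda m})$. By Property \ref{pr:poisson}(a), the deficiency on $]b,\infty[$ is at most $Cm^{-\beta}\le Cr_m$.

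\medskip\noindent
\textbf{STEP 2.} \emph{The jumps in $]0,b]$: linearization.}
In Steps 2 and 3, $\mu$ is the restriction of $T\tnu$ to $]0,b]$, and both experiments are restricted to this interval. The density of $\mu$ is comparable to $y^{-1-\alpha}$. From the counts we can simulate $\Pi_{\brho\mu}$: scatter the jumps of each cell according to the normalized restriction of $\mu$, and add an independent Poisson measure with intensity $\mu$ on $]0,1/m]$. Furthermore,
\begin{equation}\label{eq:L2}
\int(\rho-\brho)^2d\mu\le C\int(y\wedge m^{-1})^{2(\beta\wedge1)}\,\mu(dy)\le Cm^{\alpha-2(\beta\wedge1)} .
\end{equation}
For $\beta\le1$, Property \ref{pr:poisson}(a) now gives the upper bound. From here on, $1<\beta\le2$.

Fix a decision problem $(\pi,u)$. For $\theta$ in the support of $\pi$, let $\rho_\theta$ be the corresponding density, $\E_\theta=\E_{\rho_\theta\mu}$, and $Z_\theta=d\Pi_{\rho_\theta\mu}/d\Pi_\mu$. We write $\av{a}=\sum_\theta\pi_\theta a_\theta$ and drop the index $\theta$ inside the brackets. Let $d^*(N)$ be the first maximizer of $d\mapsto\av{Z(N)u(\cdot,d)}$. This is a Bayes rule based on $N$. Put $F_\theta(N)=u(\theta,d^*(N))$ and $w_\theta=\E_\theta F_\theta(N)$, so that $V(\mo)=\av w$.

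For a finite, possibly empty, sequence $\by=(y_1,\dots,y_k)$ in $]0,b]$, write $\delta_\by=\sum_i\delta_{y_i}$ and $\rho_\theta(\by)=\prod_i\rho_\theta(y_i)$. Set
\[
U_\theta(\by)=\E_\theta F_\theta(N+\delta_\by)-w_\theta,\qquad W(\by)=\av{|U(\by)|}\le1,\qquad\varphi(\by)=\av{U(\by)\rho(\by)} .
\]
Since $Z_\theta(N+\delta_\by)=\rho_\theta(\by)Z_\theta(N)$, the decision $d^*(N+\delta_\by)$ maximizes $\av{Z(N)\rho(\by)u(\cdot,d)}$. Comparing it with $d^*(N+\delta_\bz)$ and applying $\E_\mu$, we get
\begin{equation}\label{eq:opt}
\av{U(\bz)\rho(\by)}\le\varphi(\by)\qquad\text{for all sequences }\by,\bz .
\end{equation}
For a single point, $U_\theta(y)$ is the kernel $\tau_1F_\theta(y)$ under $\Pi_{\rho_\theta\mu}$. Property \ref{pr:poisson}(b), the bound $\rho_\theta\ge\frac12$ and Jensen's inequality give
\begin{equation}\label{eq:bessel}
\int W(y)^2\,\mu(dy)\le2 .
\end{equation}

In $\Qi_m$ we may apply $d^*$ to the simulated measure. Use \eqref{eq:lin} with base intensity $\rho_\theta\mu$ and $g=\brho_\theta/\rho_\theta-1$. By \eqref{eq:L2}, $\|g\|_2^2\le Cm^{\alpha-2}$. Hence
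\begin{equation}\label{eq:gap}
V(\mo)-V(\Qi_m)\le G+Cm^{\alpha-2},\qquad G:=\int\av{U(y)(\rho(y)-\brho(y))}\,\mu(dy).
\end{equation}

\medskip\noindent
\textbf{STEP 3.} \emph{The linear term satisfies $G\le Cr_m$.}
Put $p(y)=\av{U(y)\rho'(y)}$, so that $|p|\le L$. We claim that
\begin{equation}\label{eq:claim}
G\le C\int\Big(y\wedge\frac1{m^2y}\Big)|p(y)|\,\mu(dy)+C\int(y\wedge m^{-1})^\beta W(y)\,\mu(dy)+Cm^{-2}.
\end{equation}
Let $J_k=\,]k/m,(k+1)/m]$ for $0\le k<k_0:=mb$. On $J_0$ we have $\rho(y)-\brho(y)=y\rho'(y)+O(y^\beta)$, so the contribution of $J_0$ is of the claimed form.

For $k\ge1$, let $\mu_k=\mu(J_k)$, and let $\bar y_k,p_k,W_k$ be the $\mu$-averages of $y,p,W$ on $J_k$. On this cell $\rho(y)-\brho(y)=\rho'(y)(y-\bar y_k)+O(m^{-\beta})$. The remainder is absorbed by the second term of \eqref{eq:claim}. It remains to sum
\[
G_k=\int_{J_k}p(y)(y-\bar y_k)\,\mu(dy).
\]
The terms $k=1,2$ are absorbed by the first term of \eqref{eq:claim}. The terms $k=k_0-2,k_0-1$ are $O(m^{-2})$.

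For the other terms we use that $p$ is almost increasing. Adding \eqref{eq:opt} for the pairs $(y,z)$ and $(z,y)$ gives $\av{(U(z)-U(y))(\rho(z)-\rho(y))}\ge0$. By Taylor's formula at $y$ and at $z$,
\[
p(y)\le p(z)+Cm^{1-\beta}\big(W(y)+W(z)\big)\qquad\text{if }1/m\le z-y\le3/m .
\]
Let $3\le k\le k_0-3$ and $y\in J_k$. Averaging this inequality over $J_{k-2}$ and over $J_{k+2}$ yields
\[
p_{k-2}-\omega_k(y)\le p(y)\le p_{k+2}+\omega_k(y),\qquad\omega_k(y)=Cm^{1-\beta}\big(W(y)+W_{k-2}+W_{k+2}\big).
\]
Hence $|p(y)-p_{k-2}|\le p_{k+2}-p_{k-2}+3\omega_k(y)$. Subtracting a constant from $p$ does not change $G_k$, so
\[
G_k\le m^{-1}\mu_k(p_{k+2}-p_{k-2})+Cm^{-\beta}\mu_k(W_{k-2}+W_k+W_{k+2}).
\]
Since $\mu_k\asymp\mu_{k\pm2}$, the terms in $W$ are again absorbed by the second term of \eqref{eq:claim}.

Now rearrange $\sum_k\mu_k(p_{k+2}-p_{k-2})$ according to the index of $p$. The logarithmic derivative of the density of $\mu$ is $O(1/y)$. So for $5\le j\le k_0-5$ the coefficient of $p_j$ is $\mu_{j-2}-\mu_{j+2}=O(\mu_j/j)$. For $j\le4$ the coefficient is trivially $O(\mu_j/j)$, and for the four indices $j\ge k_0-4$ it is $O(1/m)$. As $1/(mj)\le2/(m^2y)$ on $J_j$, this proves \eqref{eq:claim}.

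By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, the second term of \eqref{eq:claim} is at most $Cm^{\alpha/2-\beta}\le Cr_m$. For the first term, put $\gamma=\beta+\alpha/2\in\,]1,3[$ and, for $0<h\le1$,
\begin{equation}\label{eq:kappa}
\kappa(h)=\begin{cases}h^\gamma&\text{if }\gamma<2,\\ h^2\sqrt{\ln(e/h)}&\text{if }\gamma=2,\\ h^2&\text{if }\gamma>2.\end{cases}
\end{equation}
Lemma \ref{lem} shows that $\int_h^{2h}|p(y)|\,dy\le C\kappa(h)$, where $p=0$ beyond $b$. Cutting at the points $h=2^j/m\le1$, $j\in\mathbb Z$, we bound the first term by
\[
C\sum_{h<1/m}h^{-\alpha}\kappa(h)+Cm^{-2}\sum_{h\ge1/m}h^{-2-\alpha}\kappa(h)\le Cm^\alpha\kappa(1/m)\le Cr_m .
\]
Here we used that $\gamma\wedge2>\alpha$ and that $\kappa(h)/h^2$ is nonincreasing. The upper bound now follows from \eqref{eq:gap} and Property \ref{pr:lecam}.

\medskip\noindent
\textbf{STEP 4.} \emph{The lower bound $m^{\alpha/2-\beta}$.}
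From now on $\mu=T\tnu$ on the whole line and $\E=\E_\mu$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $]0,1[$, and let $g(y)=c_0m^{-\beta}\chi(my)$. For a small constant $c_0$, the measure $(1+g)\tnu$ belongs to $\M^{\beta,L}$. It gives the counts the same law as $\tnu$ does. By the triangle inequality and \eqref{eq:lin},
\[
\Delta_m\ge\tfrac12\|\Pi_{(1+g)\mu}-\Pi_\mu\|=\tfrac14\E|Z_g-1|\ge\tfrac14\big(\E|I(g)|-\|g\|_2^2\big).
\]
We have $\|g\|_2\asymp m^{\alpha/2-\beta}\to0$ and $\int g^4d\mu\le Cm^{-\alpha}\|g\|_2^4$. Hence $\E I(g)^4\le4\|g\|_2^4$, and H\"older's inequality gives $\E|I(g)|\ge\|g\|_2/2$. Thus $\Delta_m\ge cm^{\alpha/2-\beta}$.

\medskip\noindent
\textbf{STEP 5.} \emph{The lower bound $m^{\alpha-2}$.}
For a function $g$, let $\bar g$ equal the $\mu$-average of $g$ on each cell and $0$ on the central interval. For a random variable $X$, let $\bar X$ be its conditional expectation given the counts, under $\Pi_\mu$. Then $\overline{I(g)}=I(\bar g)$, and $\overline{Z_g}=Z_{\bar g}$ is the likelihood ratio of the counts.

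The function $\psi_M(x)=\max_{|d|\le M}(xd-d^2/2)$ is convex and equals $x^2/2$ on $[-M,M]$. Subtracting its tangent at $\bar X$ gives
\begin{equation}\label{eq:huber}
\E\psi_M(X)-\E\psi_M(\bar X)\ge\tfrac12\E\big[(X-\bar X)^2\,\I_{|X|\vee|\bar X|\le M}\big].
\end{equation}

Suppose that the class contains $\tnu$ and $(1+g)\tnu$, where $g$ is fixed and $g'(0+)\ne0$. This is the case for $\M^{\beta,L}$ itself. Put $Z=Z_g$ and
\[
v=\|g-\bar g\|_2^2\ge\int_0^{1/m}g^2d\mu\ge cm^{\alpha-2}.
\]
By Property \ref{pr:poisson}(c),
\begin{align*}
\E(Z-\bar Z)^2&=e^{\|g\|_2^2}-e^{\|\bar g\|_2^2}\ge v,\\
\E\big[(Z-\bar Z)^2(Z+2\bar Z)\big]&=\E Z^3-\E\bar Z^3\le\E Z^3\int(g-\bar g)^2(3+g+2\bar g)\,d\mu\le C_1v .
\end{align*}
So for $X=Z$ and $M=2C_1$, the right side of \eqref{eq:huber} is at least $v/4$.

Give the two measures prior weight $\frac12$ each. Let a decision $d\in[-M,M]$ gain $-d^2/2$ under $\tnu$ and $d$ under $(1+g)\tnu$. Then $V(\mo)=\frac12\E\psi_M(Z)$ and $V(\Qi_m)=\frac12\E\psi_M(\bar Z)$. Hence $\Delta_m\ge cv\ge cm^{\alpha-2}$. This settles the case $\beta>2-\alpha/2$ and the last assertion of the theorem.

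\medskip\noindent
\textbf{STEP 6.} \emph{The critical case $\beta=2-\alpha/2$.}
We add up losses of order $m^{\alpha-2}$ over many scales. Let $\chi$ be smooth on $[0,\infty[$, equal to $y$ on $[0,\frac12]$, and zero outside $[0,1]$. Let $h_1,\dots,h_n$ be the integer powers of $2$ in $[2/m,m^{-1/2}]$, so that $n\asymp\ln m$. Put
\[
f_j(y)=c_0h_j^\beta\chi(y/h_j),\qquad g_\theta=\sum_{j=1}^n\theta_jf_j,\qquad\theta\in\{-1,1\}^n .
\]
Since $1<\beta<2$, for $y,z\ge0$ we have
\[
|g_\theta'(y)-g_\theta'(z)|\le Cc_0\sum_jh_j^{\beta-1}\min(1,|y-z|/h_j)\le Cc_0|y-z|^{\beta-1}.
\]
Also $|g_\theta|+|g_\theta'|\le Cc_0$. So $(1+g_\theta)\tnu\in\M^{\beta,L}$ for a small constant $c_0$.

Set $\sigma_j=\|f_j\|_2\asymp h_j^{2-\alpha}$ and $v_j=\|f_j-\bar f_j\|_2^2$. Then
\begin{equation}\label{eq:scales}
\|\bar g_\theta\|_2^2\le\|g_\theta\|_2^2\le\Big(\sum_j\sigma_j\Big)^2\le Cm^{\alpha-2},\qquad
v_j\ge\int_0^{1/m}f_j^2\,d\mu\asymp h_j^{2\beta-2}m^{\alpha-2}\asymp\sigma_jm^{\alpha-2}.
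\end{equation}

Take the uniform prior on $\theta$, decisions $d\in[-6,6]^n$, and the gain
\[
u(\theta,d)=\operatorname{Im}\prod_{j=1}^n\Big(1+\frac{\mathrm i\,\theta_jd_j}{\sqrt n}\Big)-\frac1{2\sqrt n}\sum_{j=1}^n\sigma_jd_j^2 .
\]
The product is the classical Riesz product, and its modulus is at most $e^{18}$. So $|u|\le C$. Averaging over $\theta$ gives, for real $z_1,\dots,z_n$,
\[
2^{-n}\sum_\theta u(\theta,d)\Big(1+\sum_j\theta_jz_j\Big)=\frac1{\sqrt n}\sum_j\Big(z_jd_j-\frac{\sigma_jd_j^2}2\Big).
\]
The maximum of this over $d$ is $n^{-1/2}\sum_j\sigma_j\psi_6(z_j/\sigma_j)$.

Now $V(\mo)=\E\max_d2^{-n}\sum_\theta u(\theta,d)Z_{g_\theta}$. By \eqref{eq:lin} and \eqref{eq:scales}, replacing $Z_{g_\theta}$ with $1+\sum_j\theta_jI(f_j)$ changes this by $O(m^{\alpha-2})$. The same holds for $V(\Qi_m)$, with $\bar g_\theta$ and $\bar f_j$. Writing $X_j=I(f_j)/\sigma_j$, we get
\begin{equation}\label{eq:sum}
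V(\mo)-V(\Qi_m)\ge\frac1{\sqrt n}\sum_j\sigma_j\big(\E\psi_6(X_j)-\E\psi_6(\bar X_j)\big)-Cm^{\alpha-2}.
\end{equation}

Since $|f_j-\bar f_j|\le Ch_j^{\beta-1}/m$, \eqref{eq:scales} gives $\int(f_j-\bar f_j)^4d\mu\le Cm^{-\alpha}v_j^2$. Therefore $\E(X_j-\bar X_j)^2=v_j/\sigma_j^2$ and $\E(X_j-\bar X_j)^4\le4v_j^2/\sigma_j^4$. By Chebyshev's inequality, the event $|X_j|\vee|\bar X_j|>6$ has probability at most $1/18$. By the Cauchy--Schwarz inequality, it carries less than half of $\E(X_j-\bar X_j)^2$.

By \eqref{eq:huber}, the $j$-th term of the sum in \eqref{eq:sum} is thus at least $v_j/(4\sigma_j)\ge cm^{\alpha-2}$. Hence $\Delta_m\ge(c\sqrt n-C)m^{\alpha-2}$, which is at least $c\,m^{\alpha-2}\sqrt{\ln m}$ for large $m$. \qed

\appendix
\section{Appendix}

\subsection{A technical lemma}

We use the notation of Steps 2 and 3 of Section \ref{sec:rate}. In particular $1<\beta\le2$, $\gamma=\beta+\alpha/2$, and $\kappa$ is given by \eqref{eq:kappa}. As functions of a single point, $\varphi$, $W$ and $p$ are extended by $0$ beyond $b$.

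\begin{lemma}\label{lem}
There is a constant $C$, independent of the decision problem and of $b\in[b_0/2,b_0]$, such that
\[
\int_h^{2h}|p(y)|\,dy\le C\kappa(h)\qquad\text{for all }0<h\le1 .
\]
\end{lemma}

\begin{proof}
We first reduce the claim to a bound on an average of $\varphi$. We then bound a difference of high order of such averages, and descend to order one as in Marchaud's inequality (see \cite{DL}).

\smallskip
\emph{Reduction to $\varphi$.} Taking $\bz$ empty in \eqref{eq:opt} gives $\varphi\ge0$, and taking $\by$ empty gives $\av{U(y)}\le0$. Hence
\begin{equation}\label{eq:phi}
0\le\varphi(y)\le\av{U(y)(\rho(y)-1)}\le LyW(y).
\end{equation}
By Taylor's formula at $y$, the third member is $yp(y)+O(y^\beta W(y))$. So $yp(y)\ge-Cy^\beta W(y)$. If $2y\le b$, then \eqref{eq:opt} also gives
\[
\varphi(2y)\ge\av{U(y)\rho(2y)}\ge\varphi(y)+yp(y)-Cy^\beta W(y).
\]
Together these show that $y|p(y)|\le\varphi(2y)+Cy^\beta W(y)$.

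Let $Y_1,Y_2,\dots$ be independent exponential variables with mean $h\le1$. Put $S_k=Y_1+\dots+Y_k$ and $q_k(h)=\E\varphi(S_k)$, with $q_0=0$. By \eqref{eq:bessel}, $\int_h^{2h}W(y)\,dy\le Ch^{1+\alpha/2}$. Since $\varphi\ge0$, we get for $4h\le b$
\[
\int_h^{2h}|p(y)|\,dy\le Cq_1(h)+Ch^\gamma .
\]
For $4h>b$ the lemma is trivial, because $|p|\le L$. As $h^\gamma\le\kappa(h)$, it suffices to prove that $q_1(h)\le C\kappa(h)$.

\smallskip
\emph{A difference of high order.} Fix an integer $n\ge6/\alpha$; note that $n\ge4$. Put
\[
D_j(h)=\sum_{k=0}^j(-1)^{j-k}\binom jkq_k(h),\qquad\|f\|_*^2=\int_0^1h^{-2\gamma}f(h)^2\,\frac{dh}h .
\]
We show that $\|D_n\|_*\le C$. The function $h^3$ has finite norm, since $\gamma<3$. Note also that on $]0,b]$ the law of $Y_i$ has a density with respect to $\mu$ which is at most
\begin{equation}\label{eq:dens}
Ch^{-1}y^{1+\alpha}e^{-y/h}\le Ch^\alpha .
\end{equation}

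Let $\bY_k$ be the sequence $(Y_1,\dots,Y_k)$ with the terms larger than $b$ deleted. Let $D_n^*$ be defined like $D_n$, with $\E\varphi(\bY_k)$ in place of $q_k$. The functional $\Psi(N)=\av{Z(N)F(N)}$ satisfies $\E_\mu\Psi^2\le\av{\E_\mu Z^2}\le C$, and
\[
\varphi(\by)=\E_\mu\Psi(N+\delta_\by)-\av{w\rho(\by)} .
\]
By exchangeability, $D_n^*$ is the expectation of an alternating sum over all subsequences of $(Y_1,\dots,Y_n)$. This sum vanishes if some term is deleted. Hence
\[
D_n^*(h)=\E\Big[\I_{\max_{i\le n}Y_i\le b}\Big(\tau_n\Psi(Y_1,\dots,Y_n)-\Big\langle w\prod_{i=1}^n(\rho(Y_i)-1)\Big\rangle\Big)\Big].
\]
By \eqref{eq:dens} and Property \ref{pr:poisson}(b), the first term has second moment at most $Ch^{n\alpha}$. The second term is bounded by $L^n\prod_iY_i$. Therefore
\begin{equation}\label{eq:Dstar}
|D_n^*(h)|\le Ch^{n\alpha/2}+Ch^n\le Ch^3 .
\end{equation}

We now compare $D_n^*$ with $D_n$. Let $\by$ have at most $n$ terms, with sum $s\le b$. Both $\rho_\theta(\by)$ and $\rho_\theta(s)$ equal $1+\rho_\theta'(0+)s+O(s^\beta)$. By \eqref{eq:opt},
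\[
\av{U(s)(\rho(\by)-\rho(s))}\le\varphi(\by)-\varphi(s)\le\av{U(\by)(\rho(\by)-\rho(s))}.
\]
So $|\varphi(\by)-\varphi(s)|\le Cs^\beta(W(\by)+W(s))$. For $k\le n$, the event $S_k>b$ has probability at most $Ch^3$, and $\varphi(\bY_k)$ is bounded. Thus
\begin{equation}\label{eq:comp}
|\E\varphi(\bY_k)-q_k(h)|\le Ch^\beta\big(\E W(\bY_k)^2+\E W(S_k)^2\big)^{1/2}+Ch^3 .
\end{equation}

The variable $S_k$ has density $y^{k-1}h^{-k}e^{-y/h}/(k-1)!$. By Fubini's theorem and \eqref{eq:bessel},
\begin{equation}\label{eq:fub}
\int_0^1h^{-\alpha}\,\E W(S_k)^2\,\frac{dh}h\le\frac{\Gamma(k+\alpha)}{(k-1)!}\int_0^bW(y)^2y^{-1-\alpha}\,dy\le C .
\end{equation}
Next, $U_\theta(\by)$ is the sum of the kernels $\tau_jF_\theta$, taken under $\Pi_{\rho_\theta\mu}$, over all nonempty subsequences of $\by$, where $j$ is the length of the subsequence. By \eqref{eq:dens} and Property \ref{pr:poisson}(b),
\[
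\E\big[\I_{\max_{i\le j}Y_i\le b}\;\tau_jF_\theta(Y_1,\dots,Y_j)^2\big]\le Ch^{j\alpha}.
\]
Using this for $j\ge2$, we get $\E W(\bY_k)^2\le C\,\E W(S_1)^2+Ch^{2\alpha}$. So the integral on the left of \eqref{eq:fub} remains bounded when $S_k$ is replaced by $\bY_k$. Since $2\beta-2\gamma=-\alpha$, the right side of \eqref{eq:comp} has bounded $\|\cdot\|_*$-norm. With \eqref{eq:Dstar} this proves $\|D_n\|_*\le C$.

\smallskip
\emph{Descent.} Differentiating the density of $S_k$ in $h$ gives $hq_k'=k(q_{k+1}-q_k)$. Using $k\binom jk=j\binom{j-1}{k-1}$, we deduce that $hD_j'=j(D_j+D_{j+1})$. Equivalently,
\begin{equation}\label{eq:ode}
\big(h^{-j}D_j(h)\big)'=j\,h^{-j-1}D_{j+1}(h).
\end{equation}
Since $|D_j(1)|\le C$, integration from $h$ to $1$ gives
\[
h^{-\gamma}|D_j(h)|\le Ch^{j-\gamma}+j\int_h^1\Big(\frac ht\Big)^{j-\gamma}\,t^{-\gamma}|D_{j+1}(t)|\,\frac{dt}t .
\]
For $j\ge3$ we have $j>\gamma$, so the last term is a multiplicative convolution with an integrable kernel. Young's inequality yields $\|D_j\|_*\le C+C\|D_{j+1}\|_*$. By induction, $\|D_3\|_*\le C$. For $j=2$, the Cauchy--Schwarz inequality then gives
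\[
|D_2(h)|\le Ch^2+Ch^2\Big(\int_h^1t^{2\gamma-4}\,\frac{dt}t\Big)^{1/2}\le C\kappa(h).
\]

Finally, $D_1=q_1$. By \eqref{eq:phi}, \eqref{eq:dens} and \eqref{eq:bessel},
\[
0\le q_1(h)/h\le C\big(\E W(Y_1)^2\big)^{1/2}\le Ch^{\alpha/2}.
\]
So we may integrate \eqref{eq:ode} with $j=1$ from $0$. Since $\gamma>1$,
\[
q_1(h)=h\int_0^ht^{-2}D_2(t)\,dt\le Ch\int_0^ht^{-2}\kappa(t)\,dt\le C\kappa(h).\qedhere
\]
\end{proof}

\subsection{Proofs of the examples}\label{app:ex}

\begin{proof}[Proof of Example \ref{ex1}]
With $\tnu$ as in \eqref{eq:stable}, the density $\rho$ equals $e^{-(\lambda_1-\lambda)|y|}$ on one half-line and $e^{-(\lambda_2-\lambda)y}$ on the other. So $\M\subset\M^{2,L}$ with $L=2+(\lambda'-\lambda)^2$, and Theorem \ref{th:rate} gives the upper bound. The class contains $\tnu$ and a measure with $\rho'(0+)=\lambda-\lambda'\ne0$. The last assertion of the theorem gives the lower bound.
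\end{proof}

\begin{proof}[Proof of Example \ref{ex2}]
The class contains a measure with $\rho(y)=1+c_0y^{\beta\wedge1}$ for small $y\ge0$, where $c_0>0$. For this measure $\int_0^{1/m}|\rho-1|\,d\tnu=\infty$. On the other hand $\Delta_m\le Cr_m\to0$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex3}]
Assumptions (M1) and (M2) hold with any finite L\'evy measure $\tnu$ that charges all the atoms. Let $m\ge2$. The mass in $]2,\infty[$ shows that $H_m(\nu_{p,i},\nu_{p',i'})\ge|2^p-2^{p'}|$.

Now fix $p$ and $i\ne i'$. For $m=p$ we have $H_p^2(\nu_{p,i},\nu_{p,i'})=2\sqrt{\ln p}$. For $m\ne p$, some interval $[x_{p,j},1+j/p[$ contains a multiple $t$ of $1/m$. Indeed, if $m>p$ these intervals have length $1/(p+1)\ge1/m$. If $m<p$ we can take $t=1+1/m$, whose distance to the multiples of $1/p$ is at least $1/(mp)$. The set $]1,t]$ is a union of cells, and $\nu_{p,i}(]1,t])=p^4((j-1)p+i)\le p^6$. Hence
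\[
H(\nu_{p,i},\nu_{p,i'})\ge H_m(\nu_{p,i},\nu_{p,i'})\ge p/2 .
\]
So for every $R$, all but finitely many pairs of distinct measures satisfy $\inf_{m\ge2}H_m\ge R$. Applying \eqref{eq:point} to the remaining pairs gives (C1).

Next take $m=p$ and let $i$ be uniform on $\{1,\dots,p\}$. Given the counts, $i$ is uniform over the indices of the empty cells of $]-2,-1]$. Their number is one plus a binomial variable with parameters $p-1$ and $e^{-T\sqrt{\ln p}}$, so it tends to infinity in probability. For $p>4R$, an $H$-ball of radius $R$ contains at most one of the $\nu_{p,i}$. Therefore $e_p(R)\to1$ along the primes for every $R$, and (C2) fails. The last claim follows from Theorem \ref{th:crit}(i) and (ii).
\end{proof}

\end{document}
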